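\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\RIT}{R_{\mathrm{IT}}}
\newcommand{\Ralg}{R_{\mathrm{alg}}}
\newcommand{\esec}{\epsilon_{\mathrm{sec}}}

\begin{document}
\title{Sparse Regression Codes with Large Sections Reach the VAMP Threshold without an LMMSE Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse regression codes (SPARCs) with right orthogonally invariant design matrices are decoded by Vector Approximate Message Passing (VAMP), which combines a linear MMSE (LMMSE) stage with Onsager corrections tuned to the spectrum. We show that neither is needed when the number and the size of the sections are large. For every bounded spectrum and every flat or smoothly decreasing power allocation, the naive mean-field iteration with a sufficiently small constant step size has the same limiting mean square error and the same rate threshold as VAMP. With the power allocation matched to the spectrum, this is the information theoretical threshold. The reason is that the undecided sections carry out the LMMSE equalization themselves. We derive an exact state evolution, show that any fixed section error rate is exceeded with exponentially small probability below the threshold, and compute the constant factor lost in the number of iterations under the matched allocation.
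\end{abstract}

\section{Introduction}
Sparse regression codes (SPARCs) form each codeword by adding one column from each of the $L$ sections of a design matrix, every section having $M$ columns. Joseph and Barron introduced them for the Additive White Gaussian Noise (AWGN) channel \cite{JB12}. For Gaussian design matrices, capacity is achieved by adaptive successive decoders \cite{JB14,BC12} and by Approximate Message Passing (AMP) \cite{BK17,RGV17,RV19}. These decoders remove the dependence between iterations, either by orthogonalization or by an Onsager correction.

For right orthogonally invariant matrices the decoder of choice is Vector Approximate Message Passing (VAMP) \cite{MP17,RSF19}. Hou et al.\ \cite{Hou22} identified an algorithmic threshold $\Ralg$ and an information theoretical threshold $\RIT$ for each spectrum. Xu et al.\ \cite{Xu23} proved that VAMP reaches $\Ralg$ with flat power allocation, and $\RIT$ with an allocation matched to the spectrum. The approach has since been extended to spatial coupling \cite{Liu25} and to multiple-access channels \cite{Yan26}. Each VAMP iteration solves a linear MMSE (LMMSE) system, and its coefficients in \cite{Xu23} are computed in advance from the spectrum by State Evolution (SE). Long-memory algorithms \cite{Tak21,LHK22} avoid the linear system, but still use corrections built from the spectrum.

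There is a clear reason for the LMMSE stage. When the singular values are unequal, the interference from undecoded sections is colored, and correlating it with the columns without equalization loses signal-to-noise ratio. We ask whether a decoder must nevertheless be given an equalizer in order to reach these thresholds.

We study the naive mean-field iteration, which subtracts the current soft estimate, correlates the residual with the columns and applies a softmax. We damp the argument of the softmax with a constant step size, as in the network dynamics of \cite{Hop84,Roz08}. The closest earlier work is by Krzakala et al.\ \cite{KMTZ14}, on compressed sensing with iid matrices. They noted that the fixed point equations of mean field and AMP differ only in a variance parameter. In their experiments, mean field was poor with the true noise variance, and close to AMP for very sparse signals when the variance was learned. In proportional asymptotics the mean-field approximation is known to be inaccurate \cite{Qiu23}.

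Our main result, Theorem~\ref{thm:main}, is that this iteration, run with the true noise variance, has the same limiting error and threshold as VAMP for large $L$ and $M$. It holds for every bounded spectrum and for flat or smoothly decreasing power allocations. Only an upper bound on the spectrum is needed, to choose the step size. Theorem~\ref{thm:time} gives the decoding time near $\RIT$ under the matched allocation.

The mechanism is isolated in Lemma~\ref{lem:linear}. The soft estimates of the undecided sections have vanishing energy per channel use, yet their image under the design matrix equals, to leading order, the interference covariance applied to the decoder's state. The iteration therefore solves the LMMSE system without forming it. It is classical that a \emph{linear} interference canceller can solve such a system \cite{GS01}. Here the softmax supplies the linear term, with the right coefficient, for just those sections that remain to be decoded. The proof uses estimates for the random energy model \cite{Der81} and a Gaussian comparison in place of the conditioning technique.

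\section{SPARCs with the Mean-Field Decoder}
We use the model of \cite{Xu23},
\[
y=Ax_0+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),
\]
with $A\in\mathbb R^{n\times N}$, $N=ML$ and $n=\lceil L\log M/R\rceil$ for a fixed rate $R>0$. In section $\ell$, whose index set is $\sec(\ell)$, the message $x_0$ has one non-zero entry $b_\ell=\sqrt{nP_\ell}$, at a uniform position $j_\ell$. We call the other indices of the section \emph{wrong}.

The power allocation is $P_\ell=\int_{(\ell-1)/L}^{\ell/L}c(\tau)d\tau$, where $c>0$ and $\int_0^1c=P$. Throughout, $c$ is either \emph{flat}, $c\equiv P$, or \emph{smoothly decreasing}, meaning continuously differentiable with $c'<0$ on $[0,1]$. This covers the three allocations analyzed in \cite{Xu23}. We write $\snr=P/\sigma^2$ and
\[
\nu_\ell:=b_\ell^2/\log M=c(\ell/L)/R+O(1/L).
\]

The design matrix is $A=\sqrt{N/n}\,U\Lambda^{1/2}V^T$. Here $U$ is orthogonal, and $V\in\mathbb R^{N\times n}$ has Haar distributed orthonormal columns and is independent of $(U,\Lambda)$. The diagonal matrix $\Lambda$ has iid entries distributed as a fixed random variable $\lambda\in[0,\lambda_+]$ with $\E\lambda=1$. Thus $\lambda$ is the normalized squared singular value. The matrix, the message and the noise are independent.

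An event holds \emph{with overwhelming probability} (w.o.p.) if there are $\kappa,M_0>0$ such that its probability is at least $1-e^{-\kappa n}$ for all $L,M\ge M_0$. These constants may depend on all fixed parameters. No relation between $L$ and $M$ is imposed.

\begin{algorithm}[h]
\caption{Mean-field decoder}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $A$, $y$, $\sigma^2$, $\{P_\ell\}$, step size $\eta$, final time $T\in\eta\mathbb N$.
\STATE $\theta(0)=0$
\FOR{$t=0,\eta,\ldots,T-\eta$}
\STATE $\hat x(t)=g(\theta(t))$
\STATE $\theta(t+\eta)=(1-\eta\sigma^2)\theta(t)+\eta\,[\hat x(t)+A^T(y-A\hat x(t))]$
\ENDFOR
\RETURN the index of the largest entry of $\theta(T)$ in each section
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{algo}, $[g(\theta)]_j=b_\ell e^{b_\ell\theta_j}/\sum_{i\in\sec(\ell)}e^{b_\ell\theta_i}$ for $j\in\sec(\ell)$. The section error rate $\esec(t)$ is the fraction of wrong indices returned at time $t$. We always assume
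\begin{equation}\label{eq:step}
0\le\eta<(\sigma^2+P\lambda_+)^{-1},
\end{equation}
where $\eta=0$ stands for continuous time. For $\eta>0$, times range over multiples of $\eta$, and we set $\partial F(t)=(F(t+\eta)-F(t))/\eta$ and $\int_0^tF=\eta\sum_{s<t}F(s)$. For $\eta=0$ these are the derivative and the integral. In both cases the decoder is
\[
\partial\theta=A^T(y-A\hat x)+\hat x-\sigma^2\theta,\qquad \hat x=g(\theta),\qquad\theta(0)=0.
\]

Define
\[
\gamma(v)=\E\Big[\frac{\lambda}{\sigma^2+v\lambda}\Big],\qquad
\mathcal V(\Gamma)=\int_0^1c(\tau)\mathbf 1\{c(\tau)\Gamma\le2R\}\,d\tau .
\]
The first is the effective signal-to-noise ratio after LMMSE equalization when power $v$ is undecoded. The second is the power left undecoded at ratio $\Gamma$. In this notation, the asymptotic SE of VAMP in \cite{Xu23} is
\begin{equation}\label{eq:vamp}
v_0=P,\qquad v_{i+1}=\mathcal V(\gamma(v_i)).
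\end{equation}
The map $\mathcal V\circ\gamma$ is non-decreasing and right-continuous, so $v_i$ decreases to its largest fixed point $v^*$. The two thresholds are
\[
\Ralg=\tfrac12P\gamma(P),\qquad
\RIT=\tfrac12\int_0^P\gamma(v)\,dv=\tfrac12\E\log(1+\snr\,\lambda).
\]

The SE of the mean-field decoder has one coordinate $\bar z(t,\lambda)$ for each eigenvalue:
\begin{equation}\label{eq:SE}
\partial\bar z=(2-\eta\bar k)(1-\bar k\bar z),\qquad
\bar k=\sigma^2+\bar v\lambda,\qquad
\bar v=\mathcal V(\bar\Gamma),\qquad
\bar\Gamma=\E[\lambda\bar z],
\end{equation}
with $\bar z(0,\cdot)=0$. This is well defined also for $\eta=0$. For smoothly decreasing $c$, the function $\mathcal V$ is Lipschitz. For flat $c$, we solve with $\bar v=P$ until $P\bar\Gamma=2R$, and with $\bar v=0$ afterwards. We also use $\bar m$, given by $\partial\bar m=1-\bar k\bar m$ and $\bar m(0,\cdot)=0$, and $\bar Q=\E[\lambda(2\bar m-\bar z)]$. The latter will be the variance of the wrong entries of $\theta$.

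\section{Finite Sample Analysis of the Mean-Field Decoder}
Lemma~\ref{lem:SE} shows that \eqref{eq:SE} and \eqref{eq:vamp} have the same limit. Lemma~\ref{lem:linear} describes the undecided sections, and Lemma~\ref{lem:conc} shows that the decoder follows \eqref{eq:SE}. We repeatedly use the following comparison principle. If $\partial F\ge-aF$ with $a$ bounded and $\eta a<1$, then non-negativity and positivity of $F$ are preserved in time. By \eqref{eq:step} it applies to $a=k$ and $a=k(2-\eta k)$ for $\sigma^2\le k\le\sigma^2+P\lambda_+$, since $1-\eta k(2-\eta k)=(1-\eta k)^2$.

\subsection{Limit of the SE}
\begin{lemma}\label{lem:SE}
\textbf{(a)} $\bar\Gamma$ is strictly increasing, $\bar z<1/\bar k$, and $\bar Q<\bar\Gamma<\gamma(\bar v)$ for $t>0$.

\textbf{(b)} As $t\to\infty$, $\bar v\downarrow v^*$ and $\bar\Gamma\uparrow\gamma(v^*)$.
\end{lemma}
\begin{proof}
Suppose that $\bar v\ge v$ before time $t$, for some $v\in[0,P]$. Then $F=(\sigma^2+v\lambda)^{-1}-\bar z$ satisfies $\partial F\ge-\bar k(2-\eta\bar k)F$ there. Hence
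\begin{equation}\label{eq:below}
\bar z(t,\lambda)<(\sigma^2+v\lambda)^{-1},
\end{equation}
with a gap uniform in $\lambda$. If $\bar v$ is non-increasing on $[0,t]$, we may take $v=\bar v(t)$, and obtain $\partial\bar z(t,\cdot)>0$. Monotonicity therefore continues past $t$, and holds at all times. Next,
\[
\partial(\bar z-\bar m)=(1-\eta\bar k)(1-\bar k\bar z)-\bar k(\bar z-\bar m),
\]
so $\bar z>\bar m$ for $t>0$. As $\bar\Gamma-\bar Q=2\E[\lambda(\bar z-\bar m)]$, this proves (a).

If there were a first time with $\bar\Gamma\ge\gamma(v^*)$, then before it $\bar v\ge\mathcal V(\gamma(v^*))=v^*$, contradicting \eqref{eq:below}. So $\bar v$ decreases to some $v_\infty\ge v^*$. By \eqref{eq:SE}, $\bar z$ increases to $(\sigma^2+v_\infty\lambda)^{-1}$, so $\bar\Gamma\uparrow\gamma(v_\infty)$. Since $\mathcal V$ is left-continuous, $v_\infty$ is a fixed point of $\mathcal V\circ\gamma$, and thus equals $v^*$.
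\end{proof}

The inequality $\bar Q<\bar\Gamma$ is what the damping provides. Section $\ell$ will concentrate on its true index once $\nu_\ell\bar\Gamma>2$, while its weight on the wrong indices stays diffuse as long as $\nu_\ell\bar Q<2$. At every time at least one of these conditions holds.

\subsection{Concentration on the SE}
We condition on the message. The decoder depends only on $A^TA$ and $A^Ty$, so we may take $U=I$. Let $G\in\mathbb R^{n\times N}$ have iid $\mathcal N(0,1/n)$ entries and columns $G_j$. Since $(GG^T)^{-1/2}G$ is distributed as $V^T$, we may also take
\[
A=\Lambda^{1/2}WG,\qquad W=\big(\tfrac nNGG^T\big)^{-1/2}.
\]
The state of the decoder then splits as
\begin{equation}\label{eq:split}
\theta=G^Tu+\xi,\qquad u=W\Lambda^{1/2}h,\qquad
\partial h=y-A\hat x-\sigma^2h,\qquad\partial\xi=\hat x-\sigma^2\xi,
\end{equation}
with $h(0)=0$ and $\xi(0)=0$. Note that $\xi\ge0$ entrywise. For any $\theta$, let $\pi_\ell\in\mathbb R^N$ be the probability vector on the wrong indices of section $\ell$ with weights proportional to $e^{b_\ell\theta_j}$.

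\begin{lemma}\label{lem:linear}
Fix $B,\delta,\eps>0$. W.o.p.\ the following holds for all $\theta=G^Tu+\xi$ with $\xi\ge0$ and $\|u\|^2,\|\xi\|^2\le Bn$. If $\mathcal S$ is a set of sections with $\nu_\ell\|u\|^2\le2n$ and $\|\pi_\ell\|_\infty\le M^{-\delta}$, then for all $\omega_\ell\in[0,1]$,
\[
\Big\|\sum_{\ell\in\mathcal S}\omega_\ell\,(b_\ell G\pi_\ell-P_\ell u)\Big\|\le\eps\sqrt n .
\]
\end{lemma}
\begin{proof}
The vector $(\omega_\ell)$ is a convex combination of indicators of subsets, so it suffices to treat $\omega_\ell=1$. Let $\eps'>0$ be small, let $\mathsf H$ denote entropy, and put
\[
x=\sum_{\mathcal S}b_\ell\pi_\ell,\qquad v=\sum_{\mathcal S}P_\ell,\qquad
\mathcal D=\sum_{\mathcal S}(\log M-\mathsf H(\pi_\ell))\in[0,nR].
\]

We first bound $\|Gx\|$ in terms of $\mathcal D$. Fix $\mathcal S$ and an integer $0\le i\le nR+1$. Let $\mathcal K$ be the set of vectors $x$ formed from \emph{arbitrary} probability vectors $\pi_\ell$ on the sections with $\|\pi_\ell\|_\infty\le M^{-\delta}$ and $\mathcal D\le i$. Its elements have norm at most $r=\sqrt{nP}M^{-\delta/2}$. For $\zeta\sim\mathcal N(0,I_N)$ and $a>0$, the Gibbs variational inequality gives
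\[
a\sup_{\mathcal K}\langle\zeta,x\rangle\le i+\sum_{\ell\in\mathcal S}\log\Big(\frac1M\sum_{j\in\sec(\ell)}e^{ab_\ell\zeta_j}\Big).
\]
By Jensen's inequality the right side has mean at most $i+a^2nv/2$. Optimizing over $a$ gives $\E\sup_{\mathcal K}\langle\zeta,x\rangle\le\sqrt{2nvi}$. By (F3) in Appendix~\ref{app:useful}, $\E\sup_{\mathcal K}\|Gx\|\le r+\sqrt{2vi}$. By (F2), the supremum exceeds its mean by $\eps'\sqrt n$ with probability at most $\exp\{-\eps'^2nM^\delta/(2P)\}$. There are at most $2^L(nR+2)$ pairs $(\mathcal S,i)$. Hence w.o.p., for all such $x$,
\begin{equation}\label{eq:up}
\|Gx\|^2\le2v\mathcal D+O(\eps'n).
\end{equation}

For the Gibbs vectors of the statement we have the identity
\[
\langle u,Gx\rangle+\langle\xi,x\rangle-\mathcal D
=\sum_{\ell\in\mathcal S}\log\Big(\frac1M\sum_{j\in\sec(\ell)\setminus\{j_\ell\}}e^{b_\ell\theta_j}\Big).
\]
By Lemma~\ref{lem:lower} and $\xi\ge0$, the $\ell$th term is at least $P_\ell\|u\|^2/2-\eps'\log M$, except in at most $\eps'L$ sections. We delete those from $\mathcal S$. By Lemma~\ref{lem:norm}, this changes the vector in the statement by $O(\sqrt{\eps'n})$. Since $\langle\xi,x\rangle\le\sqrt{Bn}\,r$, we get
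\begin{equation}\label{eq:low}
\langle u,Gx\rangle\ge\mathcal D+v\|u\|^2/2-O(\eps'n).
\end{equation}
Expanding the square and using \eqref{eq:up} and \eqref{eq:low} gives $\|Gx-vu\|^2=O(\eps'n)$. It remains to take $\eps'$ small.
\end{proof}

Because the lemma is uniform in $u$, it applies to the decoder's own state. Informally, if the undecided sections have total power $v$, they contribute $v\Lambda h$ to $A\hat x$. Then \eqref{eq:split} reads $\partial h\approx\tilde y-(\sigma^2I+v\Lambda)h$, where $\tilde y$ is $y$ minus the decoded columns. This is Richardson's iteration for the LMMSE system. The precise consequence is as follows, where $|\cdot|$ denotes the length of a subset of $[0,1]$.

\begin{lemma}\label{lem:conc}
Fix $\eps>0$ and a time $T>0$. For flat $c$, assume $P\bar\Gamma(T)\ne2R$, which excludes at most one time. Then w.o.p.
\[
\Big|\tfrac1n\|\hat x(T)-x_0\|^2-\bar v(T)\Big|\le\eps
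\]
and
\[
\big|\{\tau:c(\tau)\gamma(\bar v(T))<2R\}\big|-\eps\ \le\ \esec(T)\ \le\ \big|\{\tau:c(\tau)\bar\Gamma(T)\le2R\}\big|+\eps .
\]
\end{lemma}
We prove this in Appendix~\ref{app:conc}.

\section{Performance of the Mean-Field Decoder}
\subsection{Threshold for Design Matrices with Bounded Spectra}
Let $v_c(\tau)=\int_\tau^1c$ and
\[
R_c=\tfrac12\min_{\tau\in[0,1]}c(\tau)\gamma(v_c(\tau)).
\]
For flat $c$ we have $R_c=\Ralg$. The \emph{matched} allocation of \cite{Xu23} is defined by $\int_{v_c(\tau)}^P\gamma=2\RIT\tau$, that is, $c(\tau)=2\RIT/\gamma(v_c(\tau))$. It is smoothly decreasing and has $R_c=\RIT$.

\begin{theorem}\label{thm:main}
Let the spectrum be bounded by $\lambda_+$, let $c$ be flat or smoothly decreasing, and let $\eta$ satisfy \eqref{eq:step}.

\textbf{(a)} For every $\eps>0$ and every sufficiently large fixed time $t$, w.o.p.\ $\frac1n\|\hat x(t)-x_0\|^2$ is within $\eps$ of the VAMP fixed point $v^*$.

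\textbf{(b)} If $R<R_c$, there is a finite $T^*$ such that for every $t\ge T^*$ and $\eps>0$ there are $\kappa,M_0>0$ with
\[
\mathbb P(\esec(t)>\eps)\le e^{-\kappa n}\qquad\text{for all }L,M\ge M_0.
\]

\textbf{(c)} If $R>R_c$, there is $\eps_*>0$ such that for every fixed $t>0$, w.o.p.\ $\esec(t)\ge\eps_*$.

In particular, the threshold is $\Ralg$ for the flat allocation and $\RIT$ for the matched allocation.
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:SE} and~\ref{lem:conc}.

Let $v>0$ be a fixed point of $\mathcal V\circ\gamma$. The set where $c\gamma(v)\le2R$ is an interval $[\tau,1]$, and $v=v_c(\tau)$, so $R\ge R_c$. Hence $R<R_c$ implies $v^*=0$ and $\bar\Gamma\uparrow\gamma(0)>2R/c(1)$. The set in the upper bound of Lemma~\ref{lem:conc} is then empty after a finite time, which proves (b).

If $R>R_c$, choose $\tau<1$ with $c(\tau)\gamma(v_c(\tau))<2R$. Then $\mathcal V(\gamma(v_c(\tau)))\ge v_c(\tau)$, so \eqref{eq:vamp} never falls below $v_c(\tau)$. Thus $\bar v(t)\ge v^*\ge v_c(\tau)$, and the set in the lower bound of Lemma~\ref{lem:conc} contains $[\tau,1]$. For flat $c$ no time is excluded, since $P\bar\Gamma<P\gamma(P)<2R$. This proves (c).
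\end{proof}

We add four comments. \textbf{(1)} A matched filter applied to the noise and the undecoded columns has signal-to-noise ratio $(\sigma^2+v\E\lambda^2)^{-1}$. By Cauchy--Schwarz this is strictly below $\gamma(v)$ for $v>0$, unless the non-zero singular values are all equal. The theorem shows that this loss is recovered in full. \textbf{(2)} For row-orthogonal matrices $\lambda\equiv1$, the matched allocation is the exponentially decaying one, and $\RIT$ is the AWGN capacity. The same proof with $W=\Lambda=I$ covers iid Gaussian matrices. \textbf{(3)} For $\eta=0$ the decoder is an autonomous differential equation whose only parameters besides $A$ and $y$ are $\sigma^2$ and $\{P_\ell\}$. \textbf{(4)} The exponent in (b) is of order $L\log M$, whereas the bound for VAMP in \cite{Xu23} has an exponent of order $L/(\log M)^{2i+2}$ after $i$ iterations. Our constants $\kappa$ and $M_0$ are not explicit, and we make no claim about practical section sizes.

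\subsection{Decoding Time near the Information Theoretical Threshold}
\begin{theorem}\label{thm:time}
Fix a bounded spectrum and $\eta$ as in \eqref{eq:step}, use the matched allocation, and let $R=(1-\Delta)\RIT$. Let $T_\Delta$ be the first time at which the limiting mean square error $\bar v$ is zero. With $k=\sigma^2+v\lambda$, as $\Delta\downarrow0$,
\begin{equation}\label{eq:time}
T_\Delta=\frac1\Delta\int_0^P\frac1{\gamma(v)}\E\Big[\frac{\lambda^2}{k^3(2-\eta k)}\Big]dv+O\Big(\log\frac1\Delta\Big).
\end{equation}
\end{theorem}
\begin{proof}
For this allocation, $\mathcal V(\Gamma)$ is the solution $v$ of $\Gamma=(1-\Delta)\gamma(v)$ when $(1-\Delta)\gamma(P)\le\Gamma\le(1-\Delta)\gamma(0)$. It is $P$ below this range and $0$ above it. Let $t_0$ be the first time with $\bar\Gamma\ge(1-\Delta)\gamma(P)$. Before $t_0$ we have $\bar v=P$, and $\bar z$ approaches $1/\bar k$ exponentially fast, so $t_0=O(\log(1/\Delta))$. By \eqref{eq:below}, $\bar\Gamma(t_0)<\gamma(P)$, so $\bar v(t_0)=P-O(\Delta)$.

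Put $r=1/\bar k-\bar z>0$. For $t_0\le t<T_\Delta$ we have $\E[\lambda r]=\gamma(\bar v)-\bar\Gamma=\Delta\gamma(\bar v)$, and at $T_\Delta$ we have $\E[\lambda r]\le\Delta\gamma(0)$. Since $\partial\bar z=\bar k(2-\eta\bar k)r$, on $[t_0,T_\Delta)$ we get $\partial\bar v=O(\Delta)$ and
\[
\Delta=\E\big[\lambda\,a(\bar v,\lambda)\,\partial(1/\bar k)\big]-\E\big[\lambda\,a(\bar v,\lambda)\,\partial r\big],
\qquad a(v,\lambda):=\frac1{\gamma(v)k(2-\eta k)}.
\]
Integrate over $[t_0,T_\Delta)$. The first term gives $\int_0^P\E[\lambda^2a/k^2]dv+O(\Delta)$, by a change of variables if $\eta=0$ and as a Riemann sum of mesh $O(\Delta)$ if $\eta>0$. In the second term we integrate or sum by parts. It contributes $O(\Delta)$, because $\E[\lambda r]=O(\Delta)$, $\bar v$ is monotone, and $a$ is bounded and Lipschitz in $v$ uniformly in $\lambda$. The left side gives $\Delta(T_\Delta-t_0)$.
\end{proof}

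For comparison, \eqref{eq:vamp} multiplies $\gamma(v_i)$ by $(1-\Delta)^{-1}$ in each step. To leading order it therefore needs
\[
\frac1\Delta\log\frac{\gamma(0)}{\gamma(P)}=\frac1\Delta\int_0^P\frac1{\gamma(v)}\E\Big[\frac{\lambda^2}{k^2}\Big]dv
\]
iterations. Algorithm~\ref{algo} needs $T_\Delta/\eta$. The limiting ratio is a weighted average of $1/(\eta k(2-\eta k))$, so it lies between $1$ and $1/(\eta\sigma^2)$. For $\lambda\equiv1$, as $\eta$ approaches the bound in \eqref{eq:step}, the ratio tends to
\[
\frac{\frac12\snr+\frac14\log(1+2\,\snr)}{\log(1+\snr)}.
\]
This is about $2.5$ at the value $\snr=11.1$ used in \cite{Xu23}.

\section{Future Work}
We have not shown that \eqref{eq:step} is necessary. With larger steps the inequality $\bar Q<\bar\Gamma$ can fail, and an analysis would have to follow sections that put substantial weight on individual wrong indices. It would also be useful to know how fast the threshold of Algorithm~\ref{algo} approaches that of VAMP as $M$ grows. Finally, the algorithm can be run unchanged on spatially coupled \cite{Liu25} and multi-user \cite{Yan26} designs. When the covariances of different sections do not commute, the proof of Lemma~\ref{lem:SE}(a) no longer applies, and we do not know whether the thresholds still agree.

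\appendix
\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
All times are at most $T$. Constants in $O(\cdot)$ may depend on the model, on $\eta$ and $T$, and on the margin $\delta$ below. They do not depend on $L$, $M$ or the tolerances $\eps,\eps_0$.

A \emph{control} is a family of piecewise continuous functions $p_\ell(t)\in[0,1]$, $\ell\le L$. Given a control, put $v=\sum_\ell P_\ell(1-p_\ell)$ and $k=\sigma^2+v\lambda$, and solve
\[
\partial f_0=1-kf_0,\qquad\partial f_\ell=1-p_\ell-kf_\ell,\qquad\partial\rho_\ell=p_\ell-\sigma^2\rho_\ell
\]
with zero initial values. Define
\[
q=\sigma^2f_0^2+\lambda\sum_\ell P_\ell f_\ell^2,\quad z=2f_0-q,\quad
Q=\E[\lambda q],\quad\Gamma=\E[\lambda z],\quad\phi_\ell=\E[\lambda f_\ell]+\rho_\ell .
\]
The \emph{reference control} is $\bar p_\ell(t)=\mathbf 1\{c(\ell/L)\bar\Gamma(t)>2R\}$. We set $D(t)=\frac1L\sum_\ell\int_0^t|p_\ell-\bar p_\ell|$.

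\begin{lemma}\label{lem:control}
For every control the following hold.

\textbf{(a)} $0\le\phi_\ell-\E[\lambda f_0]\le\int_0^tp_\ell$.

\textbf{(b)} $\partial z\ge(2-\eta k)(1-kz)$, with equality for the reference control.

\textbf{(c)} $|\Gamma-\bar\Gamma|+|Q-\bar Q|+|\E[\lambda(f_0-\bar m)]|=O(D+1/L)$.

Moreover, $0<(\E[\lambda\bar m])^2\le\gamma(\bar v)\bar Q$ for $t>0$.
\end{lemma}
\begin{proof}
We have $\partial(f_0-f_\ell)=p_\ell-k(f_0-f_\ell)$ and $k\ge\sigma^2$. By comparison, $0\le f_0-f_\ell\le\rho_\ell\le\int_0^tp_\ell$. As $\E\lambda=1$, this gives (a).

From $\partial(F^2)=2F\partial F+\eta(\partial F)^2$ we obtain
\[
\partial q=-k(2-\eta k)q+2(1-\eta k)\Big[\sigma^2f_0+\lambda\sum_\ell P_\ell(1-p_\ell)f_\ell\Big]
+\eta\Big[\sigma^2+\lambda\sum_\ell P_\ell(1-p_\ell)^2\Big].
\]
The two brackets are at most $kf_0$ and $k$. Both bounds are equalities for the reference control, which is $\{0,1\}$-valued and non-decreasing, so that $f_\ell=f_0$ whenever $\bar p_\ell=0$. Substituting into $\partial z=2-2kf_0-\partial q$ gives (b).

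By Gronwall's inequality, replacing $p$ by $\bar p$ changes $f_0$ by $O(D)$ and $f_\ell$ by $O(D+\int_0^t|p_\ell-\bar p_\ell|)$, uniformly in $\lambda$. It therefore changes $q$ and $z$ by $O(D)$. For the reference control $v=\bar v+O(1/L)$. Hence $f_0=\bar m+O(1/L)$ and, by (b), $z=\bar z+O(1/L)$. This gives (c).

For the reference control we also have $q\ge kf_0^2$. Letting $L\to\infty$ gives $\bar Q\ge\E[\lambda\bar k\bar m^2]$. The last claim follows from Cauchy--Schwarz and $\bar m>0$.
\end{proof}

From now on the control is the weight that the decoder actually puts on the true index, $p_\ell=\hat x_{j_\ell}/b_\ell$. For $\theta\in\mathbb R^N$ define, with $j$ ranging over the wrong indices of section $\ell$,
\[
X_\ell=\frac{b_\ell\theta_{j_\ell}}{\log M},\qquad
Y_\ell=\max_j\frac{b_\ell\theta_j}{\log M},\qquad
Z_\ell=\log_M\sum_je^{b_\ell\theta_j}.
\]
Then $p_\ell/(1-p_\ell)=M^{X_\ell-Z_\ell}$ and $\|\pi_\ell\|_\infty=M^{Y_\ell-Z_\ell}$. Let
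\[
\psi(s)=\max_{0\le a\le\sqrt2}\big(1-a^2/2+a\sqrt s\big),
\]
which equals $1+s/2$ for $s\le2$. Section $\ell$ is \emph{$d$-typical for $(\phi_\ell,Q)$} if
\begin{equation}\label{eq:typ}
|X_\ell-\nu_\ell\phi_\ell|\le d,\qquad|Y_\ell-\sqrt{2\nu_\ell Q}|\le d,\qquad
\psi(\nu_\ell Q)-d\le Z_\ell\le1+\tfrac12\nu_\ell Q+d.
\end{equation}
For such a section, Lemma~\ref{lem:control}(a) and $\Gamma=2\E[\lambda f_0]-Q$ give
\begin{align}
X_\ell-Z_\ell&\ge\tfrac12\nu_\ell\Gamma-1-2d,\label{eq:odds1}\\
X_\ell-Z_\ell&\le\tfrac12\nu_\ell\Gamma-1+2d+\nu_\ell\textstyle\int_0^tp_\ell\qquad\text{if }\nu_\ell Q\le2.\label{eq:odds2}
\end{align}
A time is \emph{$\delta$-safe} if every section has $\nu_\ell\Gamma\ge2+\delta$ or $\nu_\ell Q\le2-\delta$. Let $\mathsf e_j$ be the standard basis vectors and write
\[
\hat x=\sum_\ell b_\ell p_\ell\mathsf e_{j_\ell}+x',\qquad x'=\sum_\ell(1-p_\ell)b_\ell\pi_\ell .
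\]

\begin{lemma}\label{lem:track}
Fix $\delta,\eps\in(0,1)$. W.o.p., for every $t\le T$ such that all times in $[0,t]$ are $\delta$-safe, we have $\|x'(t)\|\le\eps\sqrt n$, and all but $\eps L$ sections of $\theta(t)$ are $\eps$-typical for $(\phi_\ell(t),Q(t))$.
\end{lemma}
\begin{proof}
Each of $f_0,\ldots,f_L$ is a power series $\sum_ia_i\lambda^i$ with $|a_0|\le t$ and $\partial a_i=-\sigma^2a_i-va_{i-1}$ for $i\ge1$. By induction $|a_i|\le P^it^{i+1}/i!$. So Lemma~\ref{lem:typ} applies to $f=(f_0,\ldots,f_L)$ at all times, whatever the control is. With $h_f$ as in that lemma and $\xi_f=\sum_\ell b_\ell\rho_\ell\mathsf e_{j_\ell}$, set
\[
\mathcal E=\big(\|h-h_f\|+\|\xi-\xi_f\|\big)/\sqrt n .
\]
Let $d=\min\{\delta/6,(1-\sqrt{1-\delta/2})^2/3\}$. We work on the events of Lemmas~\ref{lem:linear}, \ref{lem:norm} and~\ref{lem:typ} with a small tolerance $\eps_0\le d/2$, using the exponent $d$ in Lemma~\ref{lem:linear}. By Lemma~\ref{lem:norm}, $\|y-A\hat x\|=O(\sqrt n)$, so $h$, $u$ and $\xi$ have norm $O(\sqrt n)$. This fixes the constant $B$.

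In the vector $G^Tu_f+\xi_f$, all but $\eps_0L$ sections are $\eps_0$-typical for $(\phi_\ell,Q)$. Also $\|u-u_f\|=O((\mathcal E+\eps_0)\sqrt n)$. By Lemma~\ref{lem:norm}(b), all but $O(\eps_0+\mathcal E^2)L$ sections of $\theta$ are $d$-typical. For small $\eps_0$, there is a constant $\mathcal E_0>0$ independent of $\eps_0$ such that $\mathcal E\le\mathcal E_0$ implies $\nu_\ell\,|\,\|u\|^2/n-Q|\le\delta$ for all $\ell$.

Consider a safe time with $\mathcal E\le\mathcal E_0$. The sections fall into three classes.
\begin{enumerate}
\item A $d$-typical section with $\nu_\ell\Gamma\ge2+\delta$ has $1-p_\ell\le M^{-d}$, by \eqref{eq:odds1}.
\item Any other $d$-typical section has $\nu_\ell Q\le2-\delta$. Hence $\nu_\ell\|u\|^2\le2n$ and $Y_\ell-Z_\ell\le-(1-\sqrt{\nu_\ell Q/2})^2+2d\le-d$. Lemma~\ref{lem:linear} applies to this class with $\omega_\ell=1-p_\ell$, and $\|\pi_\ell\|^2\le M^{-d}$.
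\item The remaining sections have total power $O(\eps_0+\mathcal E^2)$.
\end{enumerate}
We bound the first and third classes by Lemma~\ref{lem:norm}(a). For large $M$ this gives
\begin{equation}\label{eq:xprime}
\|x'\|+\|Gx'-vu\|=O\big((\mathcal E+\sqrt{\eps_0})\sqrt n\big).
\end{equation}
Now $x_0-\hat x=\sum_\ell(1-p_\ell)b_\ell\mathsf e_{j_\ell}-x'$ and $\|W-I\|\le\eps_0$. So, up to an error of the order in \eqref{eq:xprime},
\[
\partial h=w+\sum_\ell(1-p_\ell)b_\ell\Lambda^{1/2}G_{j_\ell}-(\sigma^2I+v\Lambda)h .
\]
The vector $h_f$ satisfies this equation exactly, and $\partial(\xi-\xi_f)=x'-\sigma^2(\xi-\xi_f)$. Therefore $\mathcal E(t)=O(\int_0^t(\mathcal E+\sqrt{\eps_0}))$, provided the earlier times are safe and have $\mathcal E\le\mathcal E_0$. Gronwall's inequality gives $\mathcal E=O(\sqrt{\eps_0})$, so for small $\eps_0$ the level $\mathcal E_0$ is not reached on $[0,t]$.

The bound on $x'$ now follows from \eqref{eq:xprime}. Applying Lemma~\ref{lem:norm}(b) again, with $\eps/2$ in place of $d$, shows that at most $O(\eps_0/\eps^2)L$ sections fail to be $\eps$-typical. We take $\eps_0$ small enough.
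\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By Lemma~\ref{lem:SE}(a), $\max\{\nu\bar\Gamma(t)-2,\,2-\nu\bar Q(t)\}$ is positive for all $t\le T$ and $\nu\in[c(1)/R,c(0)/R]$. By compactness it is at least $2\delta$ for some $\delta\in(0,1)$. By Lemma~\ref{lem:control}(c), there is $D_0>0$ such that, for large $L$,
\begin{equation}\label{eq:safe}
D(t)\le D_0\quad\Longrightarrow\quad t\text{ is $\delta$-safe}.
\end{equation}

\emph{Step 1: decisions at safe times.} Apply Lemma~\ref{lem:track} with tolerance $\eps^2$, for a small $\eps$, and suppose that $[0,t]$ is safe. Call a section \emph{good} if it is $\eps^2$-typical at $t$ and the indicator of its being atypical has integral at most $\eps$ up to $t$. By Markov's inequality, all but $(\eps^2+T\eps)L$ sections are good. Let $K=6+4\max_\ell\nu_\ell$. A good section has two properties.

\textbf{(A)} If $\nu_\ell\Gamma(t)\ge2+K\eps$, then $p_\ell(t)\ge1-M^{-\eps}$.

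\textbf{(B)} If $\nu_\ell\Gamma(s)\le2-K\eps$ for all $s\le t$, then $p_\ell(t)\le M^{-\eps}$ and $\int_0^tp_\ell\le2\eps$.

Property (A) follows from \eqref{eq:odds1}. For (B), safety gives $\nu_\ell Q\le2$ on $[0,t]$. By \eqref{eq:odds2}, $p_\ell(s)\le M^{-\eps}$ at every time $s$ at which the section is typical and $\int_0^sp_\ell\le2\eps$. At the first time when the integral reached $2\eps$, it would thus be at most $\eps+TM^{-\eps}$. This is impossible for large $M$.

\emph{Step 2: smoothly decreasing $c$.} Suppose $D(t)\le D_0$. Recall that $D$ and $\bar\Gamma$ are non-decreasing. By (A), (B) and Lemma~\ref{lem:control}(c), every good section has $|p_\ell(t)-\bar p_\ell(t)|\le M^{-\eps}$, unless $|c(\ell/L)\bar\Gamma(t)-2R|=O(D(t)+\eps)$. Since $c'$ is bounded away from zero, the latter holds for a fraction $O(D(t)+\eps)$ of the sections. Hence $\partial D=O(D+\eps)$. By Gronwall's inequality $D=O(\eps)$, so for small $\eps$ the level $D_0$ is never reached. We conclude that
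\begin{equation}\label{eq:final}
\frac1L\sum_\ell|p_\ell(T)-\bar p_\ell(T)|=O(\eps).
\end{equation}

\emph{Step 3: flat $c$.} Let $z^0$ solve the first equation of \eqref{eq:SE} with $k^0=\sigma^2+P\lambda$ in place of $\bar k$, and let $\Gamma^0=\E[\lambda z^0]$. Then $\Gamma^0$ is strictly increasing and $\bar p_\ell=\mathbf 1\{P\Gamma^0>2R\}$. Since $k\le k^0$ and $0\le z^0<1/k^0$, we have $\partial z^0\le(2-\eta k)(1-kz^0)$. By Lemma~\ref{lem:control}(b) and comparison, $\Gamma\ge\Gamma^0$ for every control.

Let $J=\{t\le T:|P\Gamma^0(t)/R-2|\le2\omega\}$. Choose $\omega>0$ so small that $T\notin J$, and that $J$ has length at most $D_0/2$ if $\eta=0$ and at most one point if $\eta>0$. Use Step 1 with the margin $\min\{\delta,\omega\}$ and with $\eps$ sufficiently small.

While $P\Gamma^0/R<2-2\omega$, property (B) applies to all good sections as long as $D$ is below a fixed positive constant. Then $\partial D=O(\eps)$, so $D=O(\eps)$ throughout this period. On $J$ we consequently have $D\le D_0$, so these times are safe by \eqref{eq:safe}. Once $P\Gamma^0/R>2+2\omega$, all sections have $\nu_\ell\Gamma\ge2+\omega$. These times are also safe, and (A) applies. Thus $[0,T]$ is safe and \eqref{eq:final} holds again.

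\emph{Step 4: conclusion.} By Lemma~\ref{lem:track} and \eqref{eq:final},
\[
\tfrac1n\|\hat x(T)-x_0\|^2=\sum_\ell P_\ell(1-p_\ell(T))^2+O(\eps)=\bar v(T)+O(\eps).
\]
A section with $p_\ell>1/2$ is decoded correctly, so \eqref{eq:final} also gives the upper bound on $\esec(T)$.

For the lower bound, fix $\omega'>0$ and take a section that is good at $T$ and has $c(\ell/L)\gamma(\bar v(T))\le2R-\omega'$. For flat $c$, such a section exists only if $T$ lies in the first period of Step 3. So $D(T)=O(\eps)$ in both cases. Since $\bar\Gamma<\gamma(\bar v(T))$ on $[0,T]$, property (B) applies for small $\eps$. By Lemma~\ref{lem:control}, at time $T$,
\[
X_\ell\le\nu_\ell\E[\lambda\bar m]+O(\eps)\le\sqrt{\nu_\ell\gamma(\bar v)}\sqrt{\nu_\ell\bar Q}+O(\eps),\qquad
Y_\ell\ge\sqrt{2\nu_\ell\bar Q}-O(\eps).
\]
Here $\bar Q(T)>0$ and $\nu_\ell\gamma(\bar v)\le2-\omega'/R+O(1/L)$. Hence $X_\ell<Y_\ell$, and the section is decoded wrongly. Choosing first $\omega'$ and then $\eps$ small enough proves the lemma.
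\end{proof}

\subsection{Useful Lemmas}\label{app:useful}
We use three standard facts; see \cite{Ver18}.

\textbf{(F1)} The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$.

\textbf{(F2)} A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.

\textbf{(F3)} (Chevet's inequality) If all elements of $\mathcal K\subset\mathbb R^N$ have norm at most $r$, then $\E\sup_{\mathcal K}\|Gx\|\le r+n^{-1/2}\E\sup_{\mathcal K}\langle\zeta,x\rangle$ for $\zeta\sim\mathcal N(0,I_N)$. This form follows from the Sudakov--Fernique inequality, since for unit vectors $a,\tilde a$,
\[
\|ax^T-\tilde a\tilde x^T\|_F^2=\|x-\tilde x\|^2+\langle x,\tilde x\rangle\|a-\tilde a\|^2\le\|x-\tilde x\|^2+r^2\|a-\tilde a\|^2.
\]

\begin{lemma}\label{lem:norm}
There is $K_0$ depending only on $R$ such that for each $\eps>0$, w.o.p., $\|W-I\|\le\eps$, $\|w\|\le2\sigma\sqrt n$, and the following hold.

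\textbf{(a)} For all $u$ and $x$, $\sum_\ell\max_{j\in\sec(\ell)}\langle G_j,u\rangle^2\le K_0^2\|u\|^2$ and $\|Gx\|^2\le K_0^2\sum_\ell\|x_{\sec(\ell)}\|_1^2$.

\textbf{(b)} If $\|u-\tilde u\|+\|\xi-\tilde\xi\|\le a\sqrt n$ and $d>0$, the values of $X_\ell,Y_\ell,Z_\ell$ at $G^Tu+\xi$ and at $G^T\tilde u+\tilde\xi$ differ by at most $d$, except in $O(a^2/d^2)L$ sections.
\end{lemma}
\begin{proof}
The bounds on $W$ and $w$ follow from (F1), since $n/N=O(\log M/M)$. There are $M^L\le e^{nR}$ submatrices of $G$ with one column per section. By (F1) and a union bound, w.o.p.\ all have norm at most $K_0=2+\sqrt{2R+2}$. This is the first inequality in (a), and the second is its dual.

For (b), let $\delta_\ell$ be the largest difference between the two vectors in section $\ell$. By (a), $\sum_\ell b_\ell^2\delta_\ell^2=O(a^2L\log^2M)$. Each of $X_\ell,Y_\ell,Z_\ell$ changes by at most $b_\ell\delta_\ell/\log M$, so the claim follows from Markov's inequality.
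\end{proof}

\begin{lemma}\label{lem:lower}
Fix $B,\eps>0$. W.o.p., for every $u$ with $Q=\|u\|^2/n\le B$, all but $\eps L$ sections of $G^Tu$ satisfy $Y_\ell\ge\sqrt{2\nu_\ell Q}-\eps$ and $Z_\ell\ge\psi(\nu_\ell Q)-\eps$.
\end{lemma}
\begin{proof}
For fixed $u$, we have $b_\ell\langle G_j,u\rangle=\sqrt{\nu_\ell Q\log M}\,\zeta_j$ with iid standard Gaussian $\zeta_j$. Let $\eps'$ be small and $0\le a\le\sqrt2-\eps'$. The number of wrong indices of a section with $\zeta_j\ge a\sqrt{\log M}$ is binomial, with mean at least a constant times $M^{1-a^2/2}/\sqrt{\log M}$. By the Chernoff bound, for large $M$ it is below half its mean with probability at most $\exp(-M^{\eps'/2})$.

Taking $a=\sqrt2-\eps'$ and $a=\min\{\sqrt{\nu_\ell Q},\sqrt2-\eps'\}$ gives the two inequalities with error $O(\eps')$. The sections are independent, so more than $\eps L/2$ of them fail with probability at most $2^L(2\exp(-M^{\eps'/2}))^{\eps L/2}$.

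The ball $\|u\|^2\le Bn$ has an $\eps'\sqrt n$-net whose size has logarithm at most a constant times $L\log M$. For large $M$, a union bound shows that w.o.p.\ the claim holds on the net. Lemma~\ref{lem:norm}(b) extends it to the ball, since both lower bounds are Lipschitz in $\sqrt Q$.
\end{proof}

\begin{lemma}\label{lem:typ}
Fix $B,\eps>0$. Let $f=(f_0,\ldots,f_L)$ range over all families of power series $f_\ell=\sum_ia_{\ell,i}\lambda^i$ with $|a_{\ell,i}|\le B^{i+1}/i!$. Put
\[
h_f=f_0(\Lambda)w+\sum_\ell b_\ell f_\ell(\Lambda)\Lambda^{1/2}G_{j_\ell},\qquad u_f=\Lambda^{1/2}h_f,\qquad
Q_f=\E\Big[\sigma^2\lambda f_0^2+\lambda^2\sum_\ell P_\ell f_\ell^2\Big].
\]
W.o.p., for every $f$, we have $|\,\|u_f\|^2/n-Q_f|\le\eps$, and all but $\eps L$ sections of $G^Tu_f$ are $\eps$-typical for $(\E[\lambda f_\ell],Q_f)$.
\end{lemma}
\begin{proof}
The matrix $H=[w/(\sigma\sqrt n),G_{j_1},\ldots,G_{j_L}]$ has iid $\mathcal N(0,1/n)$ entries. Fix $r\ge0$. For a unit vector $a$, the form $a^TH^T\Lambda^rHa$ is an average of $n$ iid sub-exponential variables with mean $\E\lambda^r$. Apply Bernstein's inequality on a $\frac14$-net of size $9^{L+1}$, and note that $L/n\le R/\log M$. It follows that w.o.p.\ $\|H^T\Lambda^rH-\E[\lambda^r]I\|$ is below any fixed tolerance.

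We have $u_f=\sum_r\Lambda^rH\chi_r$ over $r\in\{\frac12,1,\frac32,\ldots\}$, where
\[
\chi_{i+1/2}=(\sigma\sqrt n\,a_{0,i},0,\ldots,0),\qquad\chi_{i+1}=(0,b_1a_{1,i},\ldots,b_La_{L,i}).
\]
Both vectors have norm $O(\sqrt n\,B^{i+1}/i!)$. Given $\eps'>0$, a fixed number of terms therefore approximates $u_f$ within $\eps'\sqrt n$, for all $f$. Applying the preceding estimate to finitely many $r$ gives
\[
\|u_f\|^2=\E\Big\|\sum_r\lambda^r\chi_r\Big\|^2+O(\eps'n)=nQ_f+O(\eps'n),\qquad
\sum_\ell\big(\langle G_{j_\ell},u_f\rangle-b_\ell\E[\lambda f_\ell]\big)^2=O(\eps'^2n).
\]
For small $\eps'$, this proves the first claim and the condition on $X_\ell$ in \eqref{eq:typ} outside $\eps L/4$ sections. The lower bounds on $Y_\ell$ and $Z_\ell$ follow from Lemma~\ref{lem:lower}, outside another $\eps L/4$ sections.

For the upper bounds, condition on $(\Lambda,H)$, which is independent of the wrong columns. The truncated sums lie in a ball of radius $O(\sqrt n)$ in a subspace of dimension at most a constant times $L$. This ball has an $\eps'\sqrt n$-net of size $e^{K_1L}$, with $K_1$ independent of $L$ and $M$. Take $u$ in the net and $Q=\|u\|^2/n$. By Markov's inequality and the Gaussian tail bound,
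\[
\mathbb P\big(Z_\ell>1+\tfrac12\nu_\ell Q+\tfrac\eps2\big)+\mathbb P\big(Y_\ell>\sqrt{2\nu_\ell Q}+\tfrac\eps2\big)\le2M^{-\kappa_1}
\]
for a constant $\kappa_1>0$. The probability that more than $\eps L/4$ sections fail at some point of the net is at most $e^{K_1L}2^L(2M^{-\kappa_1})^{\eps L/4}$, which is exponentially small in $n$ for large $M$. For small $\eps'$, Lemma~\ref{lem:norm}(b) transfers the bounds to $u_f$ outside a further $\eps L/4$ sections.
\end{proof}

\end{document}
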